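# On Existence and Uniqueness of PAP Structures on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

PAP functions, which are analytic on countably many analytic pieces, were introduced to explain why automatic differentiation works on non-differentiable programs. Such programs often serve as changes of coordinates. We ask which manifolds can be built from PAP changes of coordinates, and which homeomorphisms they can approximate. In every dimension other than four, we show that each topological manifold has an essentially unique PAP atlas, and that each homeomorphism is a limit of PAP homeomorphisms. In dimension four, existence, uniqueness and approximation all fail. The failure follows from our main theorem: every four-dimensional PAP homeomorphism is a limit of locally bi-Lipschitz ones, although it need not be Hölder or Sobolev itself. This extends the gauge-theoretic obstructions of Donaldson and Sullivan to maps with no quantitative regularity. In particular, a generic homeomorphism of $\mathbb R^4$ cannot be approximated on any ball by continuous injective PAP functions.

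## 1 Introduction

Automatic differentiation, or autodiff, is routinely run on programs that branch. Lee, Yu, Rival and Yang [10] justified this practice using functions that are *piecewise analytic under analytic partition* (PAP). These functions compose, and they have *intensional derivatives*, which obey the chain rule and equal the true derivative almost everywhere. Since countably many pieces are allowed, the class also accommodates recursive programs [7].

Many differentiable programs, such as normalising flows and charts on manifolds, are meant to be invertible. We will see that the inverse of a PAP homeomorphism is PAP. So PAP functions define a category of manifolds on which autodiff makes sense, just as smooth or piecewise linear (PL) functions do. How large is this category? Does every manifold belong to it, and can every homeomorphism be approximated within it?

We show that both answers are yes exactly when the dimension is not four. The positive half (Theorem 5) is a short deduction from the work of Moise and of Kirby and Siebenmann. It applies even to manifolds that cannot be triangulated. The negative half (Theorem 12 and Corollary 13) takes most of the paper. It rests on a removable-singularity theorem (Theorem 7): a smooth submanifold on which a four-dimensional homeomorphism is a smooth immersion never obstructs Lipschitz approximation, however badly the homeomorphism behaves next to it.

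Our manifolds are separable and metrisable, and have no boundary unless we say so. An *embedding* is a continuous injection between manifolds of equal dimension, and is therefore open. A map $h$ is *finely approximated* by a class of maps if, for every positive continuous function $\varepsilon$, some $h'$ in the class satisfies $d(h'(x),h(x))<\varepsilon(x)$ everywhere. If $h$ is a homeomorphism and $O$ is open, any homeomorphism $O\to h(O)$ sufficiently close to $h$ in this sense extends by $h$ to a homeomorphism. We call this *modifying $h$ on $O$*. A homeomorphism $w$ of $\mathbb R^n$ is *bounded* if $\sup_x|w(x)-x|<\infty$. A *box* is a product of nondegenerate compact intervals.

## 2 Challenges

Two plausible claims would reduce our question to known results. Both are false.

**Claim 1.** A PAP homeomorphism is locally bi-Lipschitz, or at least locally quasiconformal.

This would let us quote the four-dimensional obstructions of [2] directly. But the PAP condition places no bound on derivatives near the edge of a piece.

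**Proposition 1.** *Some PAP homeomorphism of $\mathbb R^4$ is neither Hölder nor absolutely continuous on almost every line near the origin.*

*Proof.* Let $g(t)=\sin(1/t)/\log(2+t^{-2})$ and $g(0)=0$. This function is continuous and is analytic off $0$. Near $0$ it is neither Hölder nor of bounded variation. Take the shear $x\mapsto(x_1,x_2+g(x_1),x_3,x_4)$. ∎

**Claim 2.** Two PL manifolds that are PAP homeomorphic are PL homeomorphic.

The analogous statement for locally subanalytic homeomorphisms is true [16]. However, each dimension $n\ge5$ contains homeomorphic PL manifolds that are not PL homeomorphic [9], and Theorem 5 makes them PAP homeomorphic.

So the singularities of PAP homeomorphisms admit no quantitative bounds, and they can carry topological obstructions. To remove them in dimension four, we need an argument that uses no estimates.

## 3 PAP Homeomorphism and PAP Manifold

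**Definition 1 (PAP Function [10]).** A subset of $\mathbb R^n$ is **analytic** if it is a finite intersection of sets $\{g>0\}$ and $\{g\le0\}$, where each $g$ is real analytic on its own open domain. A function $f:X\to\mathbb R^m$ is **PAP** if $X\subseteq\mathbb R^n$ has a countable partition into analytic sets, on each of which $f$ agrees with an analytic function defined on an open superset.

We use the following facts about globally subanalytic sets [3]. They are closed under Boolean operations, products and projections. They include the graph of any analytic function restricted to a box in its domain. The domain of a globally subanalytic map splits into finitely many *cells*, on each of which the map is analytic of constant rank. After a permutation of coordinates, a cell has the form $\{(u,\varphi(u)):u\in D\}$, with $D$ open in some $\mathbb R^d$ and $\varphi$ analytic.

Call a set *$\sigma$-subanalytic* if it is a countable union of globally subanalytic sets. Such sets are closed under countable unions, finite intersections, products and projections, and include all open sets.

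**Proposition 2.** *A function is PAP if and only if its graph is $\sigma$-subanalytic.*

*Proof.* Let $A$ be a piece of a PAP function $f$. Each point of $A$ lies in a rational box contained in the domains of the finitely many functions that define $A$ and $f|_A$. Over that box, the graph of $f|_A$ is globally subanalytic.

Conversely, write the graph as a countable disjoint union of globally subanalytic sets, and decompose their projections into cells. A cell as above is the analytic set $\{|v-\varphi(u)|^2\le0\}$ in the open domain $D\times\mathbb R^{n-d}$. On it, $f$ agrees with the analytic function $(u,v)\mapsto f(u,\varphi(u))$. ∎

**Corollary 3.** *Being a PAP embedding is a local property. It is preserved by composition and inversion, and it holds for analytic and PL embeddings. The domain of a PAP embedding $h$ is a countable union of analytic submanifolds, on each of which $h$ is an analytic immersion.*

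*Proof.* The first two sentences follow from Proposition 2. For the last, use cells of constant rank, and note that an injective map of constant rank is an immersion. ∎

**Definition 2 (PAP Manifold).** A **PAP manifold** is a topological manifold with an atlas whose transition maps are PAP. A continuous map between PAP manifolds is **PAP** if it is PAP in charts.

**Remark 1 (Autodiff on PAP Manifolds).** By Corollary 3, a transition map is a diffeomorphism between open sets of full measure in its domain and its image. So null sets do not depend on the chart. Intensional derivatives equal true derivatives almost everywhere [10, Proposition 8]. Hence the differentials of a PAP function, computed by autodiff in different charts, define the same covector field almost everywhere.

## 4 PAP Structures outside Dimension Four

We need one classical result.

**Fact A.** *If $n\ne4$, every homeomorphism between contractible open subsets of $\mathbb R^n$ is finely approximated by PL homeomorphisms between the same sets.*

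For $n\le3$, see [14]. For $n\ge5$, the pulled-back PL structure is concordant to the standard one because the domain is contractible, and concordance implies arbitrarily fine isotopy [9, Essays I and IV]. See also [1].

In general, these local approximations cannot be assembled into a PL map. For a PAP map, they only have to fit together continuously.

**Proposition 4.** *Let $n\ne4$. Every homeomorphism $h$ from an open set $U\subseteq\mathbb R^n$ onto a PAP manifold is finely approximated by PAP homeomorphisms.*

*Proof.* Take a locally finite rectilinear triangulation of $U$. For an open simplex $\sigma$, let $O_\sigma$ be the open star of its barycentre in the barycentric subdivision. This set is contractible, contains $\sigma$, and meets no other open simplex of dimension at most $\dim\sigma$. Stars of distinct simplices of equal dimension are disjoint. Choose the triangulation so fine that each $h(\overline{O_\sigma})$ lies in a chart. We keep all errors small enough to preserve this.

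In round $j=0,\dots,n$, use Fact A to modify the current map on every $O_\sigma$ with $\dim\sigma=j$, making it PL there in the chosen chart. Later rounds do not change the map on $\sigma$. The final homeomorphism thus has a $\sigma$-subanalytic graph over each open simplex, and is PAP by Proposition 2. ∎

**Theorem 5.** *Let $n\ne4$. Every topological $n$-manifold has a PAP atlas. Every homeomorphism between PAP $n$-manifolds is finely approximated by PAP homeomorphisms. In particular, the atlas is unique up to PAP homeomorphism.*

*Proof.* Cover the manifold by charts $\varphi_i:U_i\to\mathbb R^n$, $i\ge1$. Suppose that $M_i=U_1\cup\dots\cup U_{i-1}$ already has a PAP atlas. By Proposition 4, we can modify $\varphi_i^{-1}$ on $\varphi_i(U_i\cap M_i)$ so that it becomes PAP there. Its inverse is a chart on $U_i$ compatible with the earlier charts. Induction gives the atlas.

Now let $h:M\to N$ be a homeomorphism of PAP manifolds. Take a locally finite cover of $M$ by interiors $V_i$ of boxes in charts. Each $M\setminus V_i$ is $\sigma$-subanalytic in every chart, being the union of an open set and the boundary of a box.

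Modify $h$ on $V_1,V_2,\dots$ in turn, making it PAP on $V_i$ at step $i$. The sequence is locally eventually constant, so its limit is an embedding. If the errors are small enough, the limit is proper and sends each component to the same component as $h$, so it is a homeomorphism. It is PAP on each of the $\sigma$-subanalytic sets $V_i\setminus\bigcup_{j>i}V_j$, and these cover $M$. ∎

## 5 PAP Structures in Dimension Four

From now on the dimension is four. We write LIP for "locally bi-Lipschitz". Besides standard differential topology [6], our main tools are the following three results.

**Fact B (Sullivan [17]; see [19, §3]).** *Let $C\subseteq U\subseteq\mathbb R^4$ with $C$ compact and $U$ open, and let $\varepsilon>0$. There is $\delta>0$ such that every LIP embedding $f:U\to\mathbb R^4$ with $|f-\mathrm{id}|<\delta$ agrees on $C$ with a LIP homeomorphism $g$ of $\mathbb R^4$ that has compact support in $U$ and satisfies $|g-\mathrm{id}|<\varepsilon$.*

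**Fact C (Lipschitz Schoenflies Theorem [11, §7]).** *Let $B\subseteq\mathbb R^4$ be a box, and $e$ a LIP embedding of a neighbourhood of $\partial B$ into $\mathbb R^4$. Then $e|_{\partial B}$ extends to a bi-Lipschitz map of $B$ onto the closure of the bounded side of $e(\partial B)$.*

**Fact D (Donaldson and Sullivan [2]).** *Some closed topological 4-manifold has no LIP atlas. Some two closed smooth 4-manifolds are homeomorphic but not LIP homeomorphic.*

**Definition 3 (Near-Lipschitz Embedding).** An embedding between open subsets of $\mathbb R^4$ is **near-Lipschitz** if every point has a neighbourhood on which it is a uniform limit of LIP embeddings. We write $\mathcal L$ for this class.

If embeddings converge locally uniformly to an embedding, then so do their inverses, by a degree argument. Hence $\mathcal L$ is closed under inversion as well as composition. We can therefore speak of $\mathcal L$-atlases, $\mathcal L$-manifolds and $\mathcal L$-homeomorphisms. The next lemma follows from Facts B and C by Sullivan's patching method. Appendix A gives the proof.

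**Lemma 6.**

*(a) Every $\mathcal L$-homeomorphism between LIP manifolds is finely approximated by LIP homeomorphisms.*

*(b) An embedding that is a locally uniform limit of members of $\mathcal L$ belongs to $\mathcal L$.*

*(c) Every $\mathcal L$-manifold has a LIP atlas.*

*(d) Let $B$ be a box. Let $e\in\mathcal L$ be defined near $\partial B$ and send the inner side of $\partial B$ to the bounded side of $e(\partial B)$. Then some $\mathcal L$-embedding of a neighbourhood of $B$ agrees with $e$ outside $\operatorname{int}B$. If $e$ is given as a topological embedding on all of $B$, the new embedding is $e\circ s$ for a homeomorphism $s$ supported in $B$.*

**Theorem 7 (Removable Singularities).** *Let $h:U\to\mathbb R^4$ be an embedding of an open set $U\subseteq\mathbb R^4$. Let $Y$ be a smooth submanifold, closed in $U$, such that $h|_Y$ is a smooth immersion. If $h$ is near-Lipschitz on $U\setminus Y$, then it is near-Lipschitz on $U$.*

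The statement is local, and is trivial when $\dim Y=4$. After smooth changes of coordinates in the source and the target, we may assume the following. The singular set is $P_0=U\cap P$, an open ball about $0$ in the plane $P=\mathbb R^k\times\{0\}$, where $k\le3$. The map $h$ fixes $P_0$ pointwise, and $h^{-1}(P)=P_0$. We must show that $h\in\mathcal L$ near $0$.

We start with hyperplanes, where rescaling the normal coordinate makes $h$ close to the identity.

**Lemma 8.** *Theorem 7 holds for $k=3$.*

*Proof.* By Lemma 6(a,b), we may assume that $h$ is LIP off $P$. After a reflection, $h$ preserves the two sides of $P$ near $0$. It is then a composite of two embeddings, each equal to the identity on one side. So assume that $h$ is the identity where $x_4\le0$.

Fix concentric closed cubes $Q\Subset Q'\Subset Q''$ about $0$ in $P_0$, and $r>0$ with $Q''\times[-r,r]\subseteq U$. Given $\varepsilon<1/4$, take $\delta<\varepsilon$ from Fact B for the pair
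$$Q'\times[-3,-2]\ \subseteq\ \operatorname{int}Q''\times(-4,-1).$$
By continuity and compactness, we can choose heights $\min(\varepsilon,r)>a_0>a_1>\cdots\to0$ such that:

- on $Q''\times(0,a_0]$, the map $h$ changes the $P$-component by less than $\delta/2$;
- for $j\ge1$, it sends $Q''\times(0,a_j]$ below height $a_{j-1}$, and $Q''\times[a_{j-1},r]$ above height $a_j$.

Let $\psi:(0,\infty)\to\mathbb R$ be an increasing PL homeomorphism with $\psi(a_j)=-j\delta/4$. The conjugate $h'$ of $h$ by $\mathrm{id}\times\psi$ is $\delta$-close to the identity on $Q''\times(-4,-1)$. Let $g$ be given by Fact B for $h'$.

Over $\operatorname{int}Q$, use $h'$ above height $-3$ and $g$ below height $-2$. The two agree on the overlap. Their union is injective, since heights at least $-2$ are sent above $-5/2$, and heights at most $-3$ are sent below it. The union is the identity below height $-4$.

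Conjugate back and extend by the identity. We obtain a LIP embedding of the fixed set $\operatorname{int}Q\times(-r,r)$. It differs from $h$ only at heights in $(0,a_1)$, and there by at most $3\varepsilon$. ∎

In higher codimension, $h$ may spin uncontrollably around $P$, and this argument fails. We first treat singularities that have compact support along $P$.

**Lemma 9.** *Let $u$ be an embedding of a neighbourhood of $P$ that fixes $P$ pointwise and is near-Lipschitz off $P$. Suppose that $u$ is the identity near every point of $P$ outside a compact set. Then $u\in\mathcal L$.*

*Proof.* The germs along $P$ of such maps form a group. The *support* of a germ is the compact set of points of $P$ near which it is not the identity. Fix $\delta>0$. We first factor $u$ into $2^k$ germs whose supports fall into small pieces.

Suppose that $k\ge1$ and that the support of $u$ lies in $\{|x_1|<R\}$. For each $a\in\mathbb R$, there is a germ $u_a$ in the group that equals $u$ over $\{x_1<a\}$ and is trivial over $\{x_1>a+\delta/2\}$. For $a\le-R$ take the identity, and for $a\ge R$ take $u$. Otherwise, conjugate $u$ by a PL homeomorphism of the first coordinate that fixes $(-\infty,a]$ and sends $[a,R]$ into $[a,a+\delta/2]$.

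Put $v_j=u_{j\delta}^{-1}u_{(j+1)\delta}$. This germ is supported over $[j\delta,(j+\frac32)\delta]$ and equals $u$ over $((j+\frac12)\delta,(j+1)\delta)$. Only finitely many $v_j$ are nontrivial. Let $u'$ be the product of the $v_j$ with $j$ even, whose supports are disjoint, and put $u''=(u')^{-1}u$.

Then $u=u'u''$. The support of $u'$ misses the hyperplanes $x_1=(j+\frac34)\delta$ with $j$ odd, and the support of $u''$ misses those with $j$ even. Any hyperplane $x_i=c$ with $i\ne1$ that misses the support of $u$ also misses the supports of both factors.

Repeating this in each coordinate of $P$ gives $u=f_1\cdots f_m$ with $m=2^k$. The support of each $f_i$ lies in the interiors of finitely many disjoint closed cubes $Q\subseteq P$ of side less than $2\delta$. Choose representatives, and a neighbourhood $V$ of $P$ on which the factorisation holds.

For small $\eta>0$, apply Lemma 6(d) to $f_i$ on each box $Q\times[-\eta,\eta]^{4-k}$. This gives a homeomorphism $s_i$, supported in these boxes, with $f_is_i\in\mathcal L$. Put $r_i=f_{i+1}\cdots f_m$ and $t_i=r_i^{-1}s_ir_i$. Since $r_i$ fixes $P$, for small $\eta$ the preimages of the boxes under $r_i$ lie in $V$ and have diameter less than $4\delta$. So $t_i$, extended by the identity, moves points by less than $4\delta$. On $V$ we have
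$$u\,t_1\cdots t_m=(f_1s_1)\cdots(f_ms_m)\in\mathcal L .$$
Outside a compact subset of $V$, the left side equals $u$. It is therefore near-Lipschitz everywhere. It converges locally uniformly to $u$ as $\delta\to0$, and Lemma 6(b) applies. ∎

Lemma 9 settles the case $k=0$. Assume from now on that $k\in\{1,2\}$. We use the lemma to transplant the singularity of $h$ onto arbitrary submanifolds.

Let $\gamma$ be a germ of a diffeomorphism of the pair $(\mathbb R^4,P)$ between two points of $P_0$, preserving the orientations of $\mathbb R^4$ and $P$. We claim that
$$h^{-1}\gamma h\in\mathcal L. \tag{1}$$
Such a germ is isotopic to the identity through germs of the same kind. By isotopy extension, it extends to a diffeomorphism that preserves $P$ and has compact support in $P_0\times\mathbb R^{4-k}$. The commutator $\gamma^{-1}h^{-1}\gamma h$, extended by the identity along the rest of $P$, satisfies the hypotheses of Lemma 9. This proves (1).

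**Definition 4 (Twisted Structure).** Let $X$ be an oriented smooth 4-manifold, and $Y$ an oriented smooth $k$-submanifold that is closed in $X$. The **twisted structure** $\Sigma_Y$ on $X$ is given by two kinds of local parametrisations:

- the smooth parametrisations of $X\setminus Y$;
- the maps $\chi\circ h$, where $\chi$ is a diffeomorphism from an open part of $(\mathbb R^4,P)$ onto an open part of $(X,Y)$ that preserves both orientations.

By (1), $\Sigma_Y$ is an $\mathcal L$-atlas. Every diffeomorphism of oriented pairs is an $\mathcal L$-homeomorphism of their twisted structures. The structure $\Sigma_\emptyset$ is the ordinary one, and $h$ is an $\mathcal L$-embedding of $U$ into $(\mathbb R^4,\Sigma_P)$.

We will show that twisting along a boundary can be undone. Call an open subset of an $\mathcal L$-manifold *standard* if it is $\mathcal L$-homeomorphic to ordinary $\mathbb R^4$. Every point has arbitrarily small standard neighbourhoods.

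**Lemma 10.** *The following hold for any choice of orientations.*

*(a) If $Y\subseteq\mathbb R^4$ is empty, a $k$-plane, or two parallel $k$-planes, then every compact subset of $(\mathbb R^4,\Sigma_Y)$ lies in a standard set.*

*(b) If $S^k\subseteq\mathbb R^4$ is a round sphere, then $(\mathbb R^4,\Sigma_{S^k})$ has an $\mathcal L$-embedding into ordinary $\mathbb R^4$.*

*Proof.* (a) The empty case is trivial. For one plane, dilate a standard neighbourhood of one of its points.

For two planes, we may take $Y=(P-e_4)\cup(P+e_4)$, where $e_4$ is the last basis vector. Let $\alpha$ be the segment $[-e_4,e_4]$. Any compact set can be moved into any neighbourhood of $\alpha$ by a diffeomorphism of the oriented pair: shrink the first three coordinates, and compress the fourth outside $[-1,1]$. So it suffices to find a standard set containing $\alpha$.

Let $B_\pm$ be the open balls of radius $1/2$ about $\pm e_4$, and choose standard neighbourhoods $C_\pm\subseteq B_\pm$ of $\pm e_4$. Pick interior points $q_\pm$ of $\alpha$ in $C_\pm$. There are $\mathcal L$-automorphisms $\tau_\pm$ of $\Sigma_Y$, compactly supported in $C_\pm$, with $\tau_\pm(q_\pm)=\pm e_4$. The slab $\{|x_4|<1\}$ is standard, and hence so is its image $C$ under $\tau_+\tau_-$. The open set $C$ contains a path from $-e_4$ to $e_4$ that runs through $B_-$, follows $\alpha$, and then runs through $B_+$.

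By general position, $C$ contains a smooth embedded arc $\alpha'$ obtained from $\alpha$ by replacing one compact subarc in each of $B_\pm\setminus Y$. We can make the new subarcs homotopic to the old ones in $B_\pm\setminus Y$, relative to their endpoints. For $k=1$ these sets are simply connected. For $k=2$ their fundamental groups are generated by small meridians near $\pm e_4$, which lie in $C$ and can be inserted into $\alpha'$.

Homotopic arcs in a 4-manifold are ambient isotopic. So a diffeomorphism compactly supported off $Y$ takes $\alpha'$ to $\alpha$. The image of $C$ is the required standard set.

(b) Work in $X=(S^4,\Sigma_{S^k})$. Take $p\in S^k$, an $\mathcal L$-embedding $\varphi:\mathbb R^4\to X$ with $\varphi(0)=p$, and $B=[-1,1]^4$. Stereographic projection identifies $X\setminus\{p\}$ with $\mathbb R^4$ twisted along a plane. By (a), a neighbourhood of the compact set $Z=X\setminus\varphi(\operatorname{int}B)$ has an $\mathcal L$-embedding $e$ into the ordinary $S^4$.

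By the Jordan–Brouwer theorem, $e(Z)$ is the closure of one side of $e\varphi(\partial B)$. Rotate $S^4$ so that this side contains $\infty$. Then Lemma 6(d), applied to $e\varphi$, extends $e|_Z$ to an $\mathcal L$-homeomorphism $X\to S^4$. Removing a point gives the claim. ∎

**Lemma 11.** *Let $W$ be a compact oriented smooth $(k+1)$-submanifold with boundary in an oriented smooth 4-manifold $X$. Then there is an $\mathcal L$-homeomorphism $(X,\Sigma_\emptyset)\to(X,\Sigma_{\partial W})$ that is isotopic to the identity with compact support.*

*Proof.* A handle decomposition of $W$ leads from $\emptyset$ to $\partial W$ by finitely many compactly supported smooth isotopies and ambient surgeries. We orient every intermediate submanifold as a boundary. The isotopies give $\mathcal L$-homeomorphisms of the twisted structures, so consider one surgery.

It takes place in a chart $O\cong\mathbb R^4$. The two submanifolds $Y,Y'$ that it relates agree, with their orientations, outside a compact set $K\subseteq O$. The pairs $(O,Y\cap O)$ and $(O,Y'\cap O)$ are diffeomorphic to the unknotted pairs
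$$(\mathbb R^4,\ S^{i-1}\times\mathbb R^{j})\quad\text{and}\quad(\mathbb R^4,\ S^{j-1}\times\mathbb R^{i}),\qquad i+j=k+1,$$
where $S^{-1}=\emptyset$. Since $k+1\le3$, we may exchange $Y$ and $Y'$ so that $i\le1$.

In the first pair, the submanifold is then empty or consists of two parallel planes. By Lemma 10(a), there are an $\mathcal L$-embedding $\varphi:\mathbb R^4\to(O,\Sigma_Y)$ and a box $B$ with $K\subseteq\varphi(\operatorname{int}B)$.

The second pair is diffeomorphic, with its orientations, to an open part of $(\mathbb R^4,S^k)$ for one orientation of $S^k$. Indeed, a neighbourhood of an equatorial $j$-disc will do. By Lemma 10(b), there is an $\mathcal L$-embedding $e:(O,\Sigma_{Y'})\to\mathbb R^4$.

The embedding $e\varphi$ is near-Lipschitz outside $\varphi^{-1}(K)$. Lemma 6(d) gives $s$, supported in $B$, with $e\varphi s\in\mathcal L$. So $\varphi s\varphi^{-1}$, extended by the identity, is an $\mathcal L$-homeomorphism $(X,\Sigma_Y)\to(X,\Sigma_{Y'})$. By Alexander's trick, it is isotopic to the identity with support in $\varphi(B)$. ∎

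We can now push the singularity to infinity while moving points only a bounded distance.

*Proof of Theorem 7.* Only $k\in\{1,2\}$ remains. For $j\ge0$, let $P_j=P+je_4$, with $(-1)^j$ times the orientation of $P$. Then $P_j\cup P_{j+1}$ is the boundary of the strip between these planes, suitably oriented. Let $N_j$ be the open $\frac14$-neighbourhood of this strip.

The strip becomes compact after division by the lattice $\mathbb Z^k\subseteq P$. Apply Lemma 11 in $N_j/\mathbb Z^k$ and lift the isotopy. We obtain an $\mathcal L$-homeomorphism
$$w_j:(\mathbb R^4,\Sigma_\emptyset)\to(\mathbb R^4,\Sigma_{P_j\cup P_{j+1}})$$
that is supported in $N_j$ and commutes with $\mathbb Z^k$. It is therefore bounded. We take every $w_j$ to be a translate of $w_0$ or $w_1$, so the bound is uniform in $j$.

The sets $N_j$ with $j$ even are disjoint, as are those with $j$ odd, and the latter stay away from $P$. Put $Y=\bigcup_{j\ge0}P_j$. The even and the odd $w_j$ combine into bounded $\mathcal L$-homeomorphisms
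$$w_{\rm even}:(\mathbb R^4,\Sigma_\emptyset)\to(\mathbb R^4,\Sigma_Y),\qquad w_{\rm odd}:(\mathbb R^4,\Sigma_P)\to(\mathbb R^4,\Sigma_Y).$$
Thus $w=w_{\rm even}^{-1}w_{\rm odd}$ is a bounded $\mathcal L$-homeomorphism from $(\mathbb R^4,\Sigma_P)$ to ordinary $\mathbb R^4$.

Dilations preserve both structures, and $h$ is an $\mathcal L$-embedding into $(\mathbb R^4,\Sigma_P)$. Hence $x\mapsto t\,w(h(x)/t)$ belongs to $\mathcal L$ for every $t>0$. Since $w$ is bounded, these maps converge uniformly to $h$ as $t\to0$. Lemma 6(b) completes the proof. ∎

**Theorem 12.** *Every PAP embedding of an open subset of $\mathbb R^4$ into $\mathbb R^4$ is near-Lipschitz. More generally, so is every embedding whose domain is a countable union of smooth submanifolds, on each of which it is a smooth immersion.*

*Proof.* By Corollary 3, it suffices to prove the second statement. Let $S$ be the set of points near which the embedding is not in $\mathcal L$. It is closed in the domain. Suppose that it is nonempty.

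Each of the given submanifolds is a countable union of compact sets. By Baire's theorem, there are an open set $O$ and a given submanifold $Y$ with $\emptyset\ne S\cap O\subseteq Y$. Shrink $O$ around a point of $S$ so that $Y\cap O$ is closed in $O$. Theorem 7 then gives $S\cap O=\emptyset$, a contradiction. ∎

**Corollary 13.**

*(a) Every PAP 4-manifold has a LIP atlas. Hence some closed topological 4-manifold has no PAP atlas.*

*(b) Every PAP homeomorphism between analytic 4-manifolds is finely approximated by LIP homeomorphisms. Hence some two closed analytic 4-manifolds are homeomorphic but not PAP homeomorphic.*

*(c) For a comeagre set of homeomorphisms $h$ of $\mathbb R^4$, in the compact-open topology, there is no open ball on which $h$ is a uniform limit of continuous injective PAP functions into $\mathbb R^4$.*

*Proof.* Parts (a) and (b) follow from Theorem 12, Lemma 6(a,c) and Fact D, since smooth manifolds have compatible analytic atlases.

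For (c), Fact D and Lemma 6(c) show that some germ of an embedding is not in $\mathcal L$. After a reflection, it preserves orientation. By Quinn's stable homeomorphism theorem [15], every such germ extends to a compactly supported homeomorphism of $\mathbb R^4$. Conjugating by similarities gives homeomorphisms $b\notin\mathcal L$ supported in any prescribed ball.

For an open ball $B$, the set $F_B=\{h:h|_B\in\mathcal L\}$ is closed by Lemma 6(b). It has empty interior, because $hb\notin F_B$ whenever $h\in F_B$ and $b$ as above has tiny support in $B$. By Theorem 12 and Lemma 6(b), a homeomorphism that is approximable on some ball lies in $F_B$ for some rational $B$. The union of these sets is meagre. ∎

**Remark 2 (Invertible Programs).** Corollary 13(c) applies to every program that denotes a continuous injective PAP function. This covers the language of [10] and the recursive higher-order language of [7], with any library of PAP primitives. Neither branching nor unbounded recursion makes such programs universal approximators of the homeomorphisms of $\mathbb R^4$.

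## 6 Related Work and Discussion

PAP functions are due to Lee et al. [10]. Huot et al. [7] built a semantic category from them and studied the measures that PAP programs define. To our knowledge, PAP homeomorphisms and atlases have not been studied. Universality results for invertible networks, such as [18], take diffeomorphisms as their targets.

The closest classification results concern other classes of maps. Shiota and Yokoi [16] showed that locally subanalytic manifolds are PL manifolds in an essentially unique way. By Proposition 2, PAP maps differ from theirs only in allowing countable unions in place of locally finite ones. Theorem 5 shows that this change admits all manifolds of dimension at least five, including the non-triangulable ones [12]. Sullivan [17] proved the analogue of Theorem 5 for Lipschitz and quasiconformal maps, and Donaldson and Sullivan [2] showed that it fails in dimension four.

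Our four-dimensional results depend on those two papers, and we add no new gauge theory. Our contribution is the passage from PAP maps to Lipschitz ones. Theorem 12 assumes no modulus of continuity, no integrability of derivatives, and no condition on how the pieces meet. For example, it implies that no homeomorphism between the smooth manifolds of Fact D is a smooth immersion on each open simplex of a smooth triangulation. We have not found even this finite case in the literature.

Several ideas in the proofs are classical. The case $k=0$ of Theorem 7 is essentially the Schoenflies theorem, in the form that goes back to Gehring [5]. Shrinking a bounded homeomorphism towards the identity is familiar from Connell [1] and Kirby [8], and factoring into maps with small supports from Edwards and Kirby [4]. The infinite cancellation of parallel planes follows Mazur [13]. The new steps are the twisted structures $\Sigma_Y$, which (1) makes available, and their invariance under surgery.

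We do not classify PAP 4-manifolds. Every smooth 4-manifold has a PAP atlas, and every PAP 4-manifold has a LIP atlas. We do not know whether either implication reverses.

## Broader Impact

This work is theoretical. It describes what piecewise analytic changes of coordinates can express, and we foresee no direct societal effects.

## A Proof of Lemma 6

The approximation theorems in [17, 19] are stated for dimensions other than four. That restriction serves only to obtain local approximations, which Definition 3 supplies. We give the patching argument in the form that we need.

*Proof of (a).* Let $h:M\to N$ be an $\mathcal L$-homeomorphism. Call a closed set $A\subseteq M$ *good* if it has an open neighbourhood $O$ such that, for every positive continuous $\varepsilon$ on $M$, some LIP embedding of $O$ is $\varepsilon$-close to $h$. The empty set is good.

Since $M$ has dimension four, it is covered by five discrete families of compact sets, each set lying in a chart on which $h$ is a uniform limit of LIP embeddings. Let $\{B_i\}$ be one such family. We show that if $A$ is good, then so is $A\cup\bigcup_iB_i$.

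Choose a closed neighbourhood $A'\subseteq O$ of $A$. Choose a discrete family of open sets $O_i\supseteq B_i$, relatively compact in those charts, and compact neighbourhoods $B_i'\subseteq O_i$ of $B_i$. Let $f$ on $O$ and $e_i$ on $O_i$ be LIP embeddings close to $h$. Then $e_i^{-1}f$ is defined, and as close to the identity as we wish, on a fixed neighbourhood of $A'\cap B_i'$. Fact B gives a small LIP homeomorphism $g_i$, supported in $O_i$, with $e_ig_i=f$ on $A'\cap B_i'$. So $f$ and the maps $e_ig_i$ combine into a LIP local homeomorphism on $\operatorname{int}A'\cup\bigcup_i\operatorname{int}B_i'$ that is close to $h$.

Fix a neighbourhood of $A\cup\bigcup_iB_i$ whose closure lies in this open set. Two of its points with the same image have nearby images under $h$. If the errors are small enough, both points lie in one of the sets $A'$, $B_i'$, and hence coincide. All these smallness requirements are locally finite, so they can be met together.

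It follows that $M$ is good. A sufficiently fine approximation of $h$ by an embedding is proper and respects components, so it is a homeomorphism. ∎

*Proof of (b).* By (a), each member of the sequence can be replaced by a nearby LIP embedding with the same domain. ∎

The remaining parts use the following observation.

$(*)$ *Let $O\subseteq\mathbb R^4$ be open. Every $\mathcal L$-homeomorphism $s$ of $O$ that is sufficiently finely close to the identity extends by the identity to a member of $\mathcal L$.*

By (a) and (b), we may assume that $s$ is LIP on $O$. Exhaust $O$ by compact sets $K_m\subseteq\operatorname{int}K_{m+1}$. Choose compact neighbourhoods $C_m$ of their frontiers, and open sets $U_m\supseteq C_m$ that are relatively compact and locally finite in $O$. If $s$ is close enough to the identity, it moves points outside $K_m$ by less than $1/m$. Also, Fact B then gives LIP homeomorphisms $g_m$, supported in $U_m$, with $g_m=s$ on $C_m$ and $|g_m-\mathrm{id}|<1/m$.

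Let $s_m$ equal $s$ on $K_m$ and $g_m$ elsewhere. It is a LIP local homeomorphism of $\mathbb R^4$ that is the identity outside a compact set. So it is a covering map, and hence a homeomorphism. The $s_m$ converge uniformly to the extension of $s$, which proves $(*)$.

Consequently, when we use (a) to modify an $\mathcal L$-map on an open subset of $\mathbb R^4$, we can keep it in $\mathcal L$ across the frontier of that subset.

*Proof of (c).* Follow the first paragraph of the proof of Theorem 5, with (a) in place of Proposition 4. By $(*)$, each new chart remains compatible with the given $\mathcal L$-atlas, so (a) applies again at the next step. ∎

*Proof of (d).* Choose a slightly smaller box $B'\subseteq\operatorname{int}B$. By (a) and $(*)$, modify $e$ on a thin open collar of $\partial B'$ so that it becomes LIP there and stays in $\mathcal L$. Inside $B'$, use the extension given by Fact C. The two maps have images on opposite sides of the image of $\partial B'$, so their union is an embedding. Near $\partial B'$ and its image, this embedding and its inverse are Lipschitz on both closed sides, and hence locally Lipschitz.

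If $e$ was given on all of $B$, the old and new embeddings both map $B$ onto the closure of the bounded side of $e(\partial B)$. They therefore differ by a homeomorphism supported in $B$. ∎
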